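# How Does One Rotation Yield Robust Generalization Bounds for Momentum SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Zhang bound the adversarial risk of momentum SGD in a quadratic basin, both at stationarity and at every step after a learning rate change. Their proof solves a Lyapunov equation, invokes a stability criterion, diagonalizes the transition matrix, and sums the injected noise. We replace these four steps with one difference of squares. After a shear that does not involve the learning rate, an SGD step is a noisy damping of the velocity followed by a rotation. Stability and the stationary covariance follow directly, and a learning rate change disturbs only one covariance entry per mode. This proves the formal theorem at full strength. It also shows that the theorem's long variance formula is exactly a convex combination of the old and new stationary variances.

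## 1 Introduction

In adversarial training (Madry et al., 2018), test robustness often improves just after the learning rate is lowered and then declines (Rice et al., 2020). To study this effect, Xu & Zhang, abbreviated XZ below, insert the moments of the SGD iterate into a PAC-Bayesian inequality. Their main result is Theorem B.1, the formal version of their Theorem 4.7. It bounds the adversarial risk $k$ steps after a stationary run switches from learning rate $\eta_1$ to $\eta_2$. Their stationary bound, Theorem 4.5, is the case $k=0$.

The statistical part of the result is standard. The work lies in finding the covariance of the iterate, which XZ express through two characteristic roots, two propagation coefficients, three stationary moments, and three geometric sums. This raises a question: *are there coordinates in which the covariance can simply be read off?*

**Contributions.** We answer it by adding $1/(1+\mu)$ times the gradient to the momentum buffer, where $\mu$ is the momentum parameter. We first reduce the risk bound to a statement about two moments (Section 3). One lemma about a single SGD step then gives both training regimes (Section 4). In particular, the variance in the $i$-th Hessian eigendirection is

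$$\sigma_i^2(t+k)=f_{i,k}^2\,s_i(\eta_1)+(1-f_{i,k}^2)\,s_i(\eta_2),$$

where $s_i(\eta)$ is the stationary variance and $f_{i,k}\in[-1,1]$ is a noiseless trajectory. Section 5 compares the argument with existing ones. The full proof is in Appendices A and B and uses only Hoeffding's lemma and elementary probability and linear algebra. Appendix C checks that our formula equals the one printed by XZ.

## 2 Related Work

**Robust Generalization.** XZ start from the PAC-Bayesian inequality of Catoni (2003); see also Alquier (2024). We keep this step and include its usual proof. A later version of their paper (UAI 2026) allows a Taylor remainder in the loss and states the transient covariance as a sum of matrix powers. Our references to their theorem numbers concern the version containing Theorem B.1.

**SGD Dynamics.** The stationary covariance of the heavy-ball method on a quadratic is known (Can et al., 2019; Gitman et al., 2019; Liu et al., 2021). It is usually found by solving a Lyapunov equation or the moment equations of a second-order autoregression, as recently in Lee et al. (2026). The sequence $f_{i,k}$ is the familiar heavy-ball residual polynomial with first step $\eta/(1+\mu)$; see, for example, Goujaud et al. (2022).

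**Langevin Splittings.** Our main device is borrowed from sampling. Combining a partial velocity refresh with a leapfrog step goes back to Horowitz (1991); see also Bussi & Parrinello (2007) and Gouraud et al. (2022). It is classical that leapfrog conserves a modified energy on quadratics. The resulting invariant Gaussian has a velocity marginal independent of the step size (see, e.g., Leimkuhler & Sachs, 2020). Bou-Rabee (2026, Proposition 2.1) and Sharma (2026, Section 2.2) eliminate the velocity from such samplers to obtain noisy heavy-ball recursions, and we use that correspondence in the opposite direction. Lu & Nowicki (2026) give a covariance identity similar to Equation 4 below for Hamiltonian Monte Carlo on Gaussians. What we add is the application to a learning rate change and the resulting Equation 7, which we have not seen stated before.

## 3 Reducing Robust Generalization to Posterior Moments

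### 3.1 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\bigoplus$ for a block-diagonal sum, and $\boldsymbol e=(1,0)^\top$.

Let $\mathcal S$ consist of $n$ independent samples from a distribution $\mathcal D$. For parameters $\boldsymbol w\in\mathbb R^m$, the adversarial loss is

$$\ell_{\rm adv}(\boldsymbol w,\boldsymbol x,y)=\max_{\boldsymbol\delta\in\mathcal B_\epsilon(\mathbf 0)}\ell(\boldsymbol w,\boldsymbol x+\boldsymbol\delta,y),$$

where $\mathcal B_\epsilon(\mathbf 0)$ is the perturbation ball. As in XZ, this loss is measurable and takes values in a bounded interval $[0,B]$. Its mean under $\mathcal D$ is $\mathcal R_{\rm adv}(\boldsymbol w)$, and its average over $\mathcal S$ is $\hat{\mathcal R}_{\rm adv}(\boldsymbol w)$. The prior $\mathcal P=\mathcal N(\mathbf 0,\sigma_{\mathcal P}^2\mathbf I)$ and the numbers $\beta>0$ and $\alpha\in(0,1)$ are fixed before $\mathcal S$ is drawn.

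### 3.2 A Bound in Terms of Modal Variances

**Assumption 3.1** (Quadratic Model). *There are a point $\boldsymbol w^*$ and a matrix $\mathbf H\succ0$, both allowed to depend on $\mathcal S$, such that for all $\boldsymbol w$,*

$$\hat{\mathcal R}_{\rm adv}(\boldsymbol w)\le\hat{\mathcal R}_{\rm adv}(\boldsymbol w^*)+\tfrac12(\boldsymbol w-\boldsymbol w^*)^\top\mathbf H(\boldsymbol w-\boldsymbol w^*).$$

XZ assume equality. The inequality is weaker and, unlike equality on all of $\mathbb R^m$, is compatible with a bounded loss.

We work in an orthonormal eigenbasis of $\mathbf H$, with eigenvalues $\lambda_1,\dots,\lambda_m$. The next lemma, proven in Appendix A, is the entire statistical part of the argument.

**Lemma 3.2** (PAC-Bayesian Bound). *Under Assumption 3.1, with probability at least $1-\alpha$ over $\mathcal S$, every Gaussian $\mathcal Q=\mathcal N(\boldsymbol w^*,\operatorname{diag}(\sigma_i^2))$ with all $\sigma_i^2>0$ satisfies*

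$$
\begin{aligned}
\mathbb E_{\mathcal Q}[\mathcal R_{\rm adv}]\le{}&\frac12\sum_i\lambda_i\sigma_i^2+\frac1{2\beta}\left(\frac{\sum_i\sigma_i^2+\|\boldsymbol w^*\|^2}{\sigma_{\mathcal P}^2}-m+m\ln\sigma_{\mathcal P}^2-\sum_i\ln\sigma_i^2\right)\\
&+\hat{\mathcal R}_{\rm adv}(\boldsymbol w^*)+\frac{\beta B^2}{8n}-\frac{\ln\alpha}{\beta}.
\end{aligned}\tag{1}
$$

It remains to show that the SGD iterate has mean $\boldsymbol w^*$ and diagonal covariance, and to find the diagonal.

## 4 How Does a Rotation Determine the Posterior?

The dynamics are those of XZ. With $\mu\in[0,1)$, one step takes the state $(\boldsymbol w,\boldsymbol h)$ to

$$\boldsymbol h'=\mu\boldsymbol h+\mathbf H(\boldsymbol w-\boldsymbol w^*)+\boldsymbol\xi,\qquad\boldsymbol w'=\boldsymbol w-\eta\boldsymbol h'.\tag{2}$$

All moments in this section are conditional on $\mathcal S$. Following their Gaussian posterior assumption, the *posterior* at a given time is the Gaussian with the mean and covariance of the iterate.

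**Assumption 4.1** (Noise and Step Size). *The state has finite second moments. At each step, $\boldsymbol\xi$ is centered, is uncorrelated with the current state, and has a fixed covariance $\mathbf C$ that commutes with $\mathbf H$. Every learning rate used satisfies $0<\eta\lambda_i<2(1+\mu)$ for all $i$.*

This covers the independent noise and the whole stability range of XZ. Commuting symmetric matrices share an orthonormal eigenbasis, so we may take $\mathbf C=\operatorname{diag}(\gamma_i)$. Define the constants

$$a_i=\frac{\lambda_i}{1+\mu},\qquad\omega_i=\sqrt{\frac{a_i(2-\eta a_i)}{\eta}}>0,\qquad\tau_i=\frac{\gamma_i}{1-\mu^2},\qquad\mathbf T=\bigoplus_i\tau_i\mathbf I_2,$$

and the coordinates

$$x_i=w_i-w_i^*,\qquad v_i=h_i+a_ix_i,\qquad\boldsymbol z=(\omega_1x_1,v_1,\dots,\omega_mx_m,v_m).\tag{3}$$

We call $v_i$ the *velocity*. The learning rate enters these definitions only through the scales $\omega_i$. Appendix B.1 shows that a step damps the velocities, adds noise to them, and then applies an orthogonal map to each pair $(\omega_ix_i,v_i)$. This gives the following lemma.

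**Lemma 4.2** (Damping and Rotation). *Under Assumption 4.1, a noiseless step is $\boldsymbol z\mapsto\mathbf M\boldsymbol z$, where $\mathbf M=\bigoplus_i\mathbf M_i$ has $2\times2$ blocks, $\|\mathbf M\|\le1$, and $\|\mathbf M^2\|<1$. A noisy step satisfies*

$$\mathbb E\boldsymbol z'=\mathbf M\,\mathbb E\boldsymbol z,\qquad\operatorname{Cov}(\boldsymbol z')-\mathbf T=\mathbf M\big(\operatorname{Cov}(\boldsymbol z)-\mathbf T\big)\mathbf M^\top.\tag{4}$$

### 4.1 Stationary Regime

Call the state *stationary at rate $\eta$* if a step leaves its mean and covariance unchanged. Equation 4 identifies these moments as $\mathbf 0$ and $\mathbf T$. The next theorem, proven in Appendix B.2, undoes the scaling.

**Theorem 4.3** (Robust Generalization at Stationarity). *Let Assumptions 3.1 and 4.1 hold. In a state that is stationary at rate $\eta$, the $2m$ variables $x_i,v_i$ are centered and pairwise uncorrelated, with $\operatorname{Var}(v_i)=\tau_i$ and*

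$$\operatorname{Var}(x_i)=s_i(\eta):=\frac{\tau_i}{\omega_i^2}=\frac{\eta}{1-\mu}\cdot\frac{\gamma_i}{\lambda_i\big(2-\frac{\eta\lambda_i}{1+\mu}\big)}.\tag{5}$$

*The moments converge to these values from any initial state, even if the noise covariances only converge to $\mathbf C$. With probability at least $1-\alpha$, the stationary posterior, if nondegenerate, satisfies Equation 1 with $\sigma_i^2=s_i(\eta)$.*

XZ also assume nondegeneracy. Here and below it amounts to $\gamma_i>0$ for every $i$.

### 4.2 Transition after a Learning Rate Change

The only stationary moments that depend on $\eta$ are the variances of the $x_i$. When the rate changes, every other moment is therefore already at its new stationary value. Following the one remaining entry in each mode gives the main theorem, proven in Appendix B.3.

**Theorem 4.4** (Robust Generalization after a Learning Rate Change). *Let Assumptions 3.1 and 4.1 hold. Suppose that the state at time $t$ is stationary at rate $\eta_1$ and that all later steps use rate $\eta_2$. Define*

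$$f_{i,0}=1,\qquad f_{i,1}=1-\frac{\eta_2\lambda_i}{1+\mu},\qquad f_{i,k+1}=(1+\mu-\eta_2\lambda_i)f_{i,k}-\mu f_{i,k-1}.\tag{6}$$

*Then $|f_{i,k}|\le1$, and $\boldsymbol w_{t+k}$ has mean $\boldsymbol w^*$ and diagonal covariance with entries*

$$\sigma_i^2(t+k)=f_{i,k}^2\,s_i(\eta_1)+(1-f_{i,k}^2)\,s_i(\eta_2).\tag{7}$$

*With probability at least $1-\alpha$, for all $k\ge0$ simultaneously, the posterior at time $t+k$, if nondegenerate, satisfies Equation 1 with $\sigma_i^2=\sigma_i^2(t+k)$.*

**Remark 4.5.** This is XZ's Theorem B.1, with the same constants and the same variances (Appendix C). Equation 7 also holds at critical damping, $(1+\mu-\eta_2\lambda_i)^2=4\mu$, where their expression has a zero denominator.

**Remark 4.6.** XZ's informal Theorem 4.7 approximates the variance by interpolating between $\eta_1\gamma_i/(\lambda_i(1-\mu))$ and $\eta_2^2\gamma_i/(\lambda_i(1-\mu))$ with weight $e^{-\rho_ik}$, where $e^{-\rho_i}$ is the spectral radius of $\mathbf M_i$. We do not reproduce that approximation, because it disagrees with their formal theorem. For small rates, both endpoints have the form $\eta\gamma_i/(2\lambda_i(1-\mu))$, which is linear in $\eta$. Moreover, for $\mu=0$ the weight is $(1-\eta_2\lambda_i)^{2k}=e^{-2\rho_ik}$. Equation 7 is the exact form of the intended interpolation.

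## 5 Comparison with Existing Proofs

The only earlier derivation of the explicit transient bound that we know is in XZ's Appendices B and C. The table lists its steps and their replacements.

| Task | XZ | This paper |
|---|---|---|
| Stability | Characteristic polynomial and Jury criterion | Two noiseless steps shorten every nonzero vector |
| Stationary covariance | Solve three coupled equations per mode | Orthogonal maps preserve $\tau_i\mathbf I_2$ |
| Propagating the old covariance | Diagonalize and track three entries per mode | Track one vector per mode |
| Accumulating new noise | Unroll the recursion and sum three geometric series | Not needed, since Equation 4 is homogeneous |

For the stationary variance of a single mode, the autoregressive moment equations also give a short derivation once stability is known. They leave the transient to be computed separately. Here all four rows follow from one identity, Equation 9.

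## 6 Conclusion

In the coordinates of Equation 3, momentum SGD on a quadratic alternates noisy damping with rotation, and its stationary velocity variance does not depend on the learning rate. These two facts give both bounds of XZ. They also show that, within this model, each modal variance stays between its two stationary values throughout the transition, even when the iterates oscillate. As in the original theorem, the Hessian is held fixed, so changes of curvature during training lie outside the result.

## References

- P. Alquier. User-friendly introduction to PAC-Bayes bounds. *Foundations and Trends in Machine Learning*, 2024.
- N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279, 2026.
- G. Bussi and M. Parrinello. Accurate sampling using Langevin dynamics. *Physical Review E*, 2007.
- B. Can, M. Gürbüzbalaban, and L. Zhu. Accelerated linear convergence of stochastic momentum methods in Wasserstein distances. arXiv:1901.07445, 2019.
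- O. Catoni. A PAC-Bayesian approach to adaptive classification. Preprint, 2003.
- I. Gitman, H. Lang, P. Zhang, and L. Xiao. Understanding the role of momentum in stochastic gradient methods. arXiv:1910.13962, 2019.
- B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, and F. Pedregosa. Super-acceleration with cyclical step-sizes. *AISTATS*, 2022.
- N. Gouraud, P. Le Bris, A. Majka, and P. Monmarché. HMC and underdamped Langevin united in the unadjusted convex smooth case. arXiv:2202.00977, 2022.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- A. M. Horowitz. A generalized guided Monte Carlo algorithm. *Physics Letters B*, 1991.
- Y. Lee, J. Zummo, and W. B. Wu. A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034, 2026.
- B. Leimkuhler and M. Sachs. Efficient numerical algorithms for the generalized Langevin equation. arXiv:2012.04245, 2020.
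- K. Liu, L. Ziyin, and M. Ueda. Noise and fluctuation of finite learning rate stochastic gradient descent. *ICML*, 2021.
- Y. Lu and T. Nowicki. On Hamiltonian Monte Carlo for Gaussian random variables with random Hamiltonians. arXiv:2602.24256, 2026.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- L. Rice, E. Wong, and J. Z. Kolter. Overfitting in adversarially robust deep learning. *ICML*, 2020.
- A. Sharma. Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575, 2026.
- Y. Xu and X. Zhang. How learning dynamics drive adversarially robust generalization? Manuscript; later version in *UAI* 2026, arXiv:2410.07719.

## A Proof of the Result in Section 3

**Proof of Lemma 3.2.** Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E\,e^{\theta(\mathbb EX-X)}\le e^{\theta^2B^2/8}$ for every real $\theta$ and every random variable $X\in[0,B]$. Let $G=\beta(\mathcal R_{\rm adv}-\hat{\mathcal R}_{\rm adv})$. Applying the lemma to each sample with $\theta=\beta/n$ gives $\mathbb E_{\mathcal S}\,e^{G(\boldsymbol w)}\le e^{\beta^2B^2/(8n)}$ for each $\boldsymbol w$. Integrate over $\mathcal P$ and apply Markov's inequality. With probability at least $1-\alpha$,

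$$\ln\mathbb E_{\mathcal P}\,e^{G}\le\frac{\beta^2B^2}{8n}-\ln\alpha.$$

This event does not involve $\mathcal Q$. If $p$ and $q$ are the densities of $\mathcal P$ and $\mathcal Q$, Jensen's inequality gives

$$\mathbb E_{\mathcal Q}G-\mathbb E_{\mathcal Q}\ln\frac qp\le\ln\mathbb E_{\mathcal Q}\Big[e^G\,\frac pq\Big]=\ln\mathbb E_{\mathcal P}\,e^G.$$

The Gaussian densities and Assumption 3.1 give, respectively,

$$\mathbb E_{\mathcal Q}\ln\frac qp=\frac12\sum_i\left(\frac{\sigma_i^2+(w_i^*)^2}{\sigma_{\mathcal P}^2}-1+\ln\frac{\sigma_{\mathcal P}^2}{\sigma_i^2}\right),\qquad\mathbb E_{\mathcal Q}\hat{\mathcal R}_{\rm adv}\le\hat{\mathcal R}_{\rm adv}(\boldsymbol w^*)+\frac12\sum_i\lambda_i\sigma_i^2.$$

Combining the three displays and dividing by $\beta$ yields Equation 1. $\square$

## B Proofs of the Results in Section 4

### B.1 Proof of Lemma 4.2

*The rotation.* Fix a mode, drop its index, and put $u=\mu v+\xi$. Since $\lambda=\mu a+a$, Equation 2 reads

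$$h'=u+ax,\qquad x'=x-\eta h',\qquad v'=h'+ax'.$$

Subtracting and adding $u=h'-ax$ and $v'=h'+ax'$, with $h'=(x-x')/\eta$, gives

$$v'-u=a(x+x'),\qquad v'+u=\frac{2-\eta a}{\eta}(x-x').\tag{8}$$

The product of these two identities is

$$v'^2-u^2=\omega^2(x^2-x'^2).\tag{9}$$

Hence the linear map $\mathbf R_i:(\omega x,u)\mapsto(\omega x',v')$ is orthogonal. Put $\mathbf R=\bigoplus_i\mathbf R_i$, $\mathbf D=\bigoplus_i\operatorname{diag}(1,\mu)$, and $\mathbf M=\mathbf R\mathbf D$. The whole step is

$$\boldsymbol z'=\mathbf R(\mathbf D\boldsymbol z+\bar{\boldsymbol\xi}),\qquad\bar{\boldsymbol\xi}=(0,\xi_1,\dots,0,\xi_m).$$

*The moments.* The vector $\bar{\boldsymbol\xi}$ is centered and uncorrelated with $\boldsymbol z$. Its covariance is $\mathbf T-\mathbf D\mathbf T\mathbf D$, because $\gamma_i=(1-\mu^2)\tau_i$. Therefore $\mathbb E\boldsymbol z'=\mathbf M\,\mathbb E\boldsymbol z$ and

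$$\operatorname{Cov}(\boldsymbol z')=\mathbf R\big[\mathbf D(\operatorname{Cov}(\boldsymbol z)-\mathbf T)\mathbf D+\mathbf T\big]\mathbf R^\top.$$

Each block of $\mathbf T$ is a multiple of the identity, so $\mathbf R\mathbf T\mathbf R^\top=\mathbf T$. This proves Equation 4.

*The contraction.* Since $\mathbf R$ is orthogonal,

$$\|\mathbf M\boldsymbol z\|^2=\|\boldsymbol z\|^2-(1-\mu^2)\sum_iv_i^2,\tag{10}$$

so $\|\mathbf M\|\le1$. If two noiseless steps preserve the norm of $\boldsymbol z$, then $v=v'=0$ in every mode, and also $u=\mu v=0$. Equation 8 then gives $x+x'=x-x'=0$, so $\boldsymbol z=\mathbf 0$. By compactness of the unit sphere, $\|\mathbf M^2\|<1$. $\square$

### B.2 Proof of Theorem 4.3

Let $\delta_j=\|\mathbb E\boldsymbol z_j\|+\|\operatorname{Cov}(\boldsymbol z_j)-\mathbf T\|$ at time $j$. Lemma 4.2 gives $\delta_{j+2}\le\|\mathbf M^2\|\,\delta_j$. If the noise covariances only converge to $\mathbf C$, the right side gains an $o(1)$ term. In either case $\delta_j\to0$.

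In a stationary state $\delta_j$ is constant, and hence zero. Thus $\mathbb E\boldsymbol z=\mathbf 0$ and $\operatorname{Cov}(\boldsymbol z)=\mathbf T$, which by Equation 3 are the stated moments. Lemma 3.2 gives the risk bound. $\square$

### B.3 Proof of Theorem 4.4

Form $\omega_i$, $\boldsymbol z$, and $\mathbf M$ with the new rate $\eta_2$, so that $\tau_i=\omega_i^2s_i(\eta_2)$. The variables $x_i$ and $v_i$ do not depend on this choice. Theorem 4.3, applied at rate $\eta_1$, therefore gives $\mathbb E\boldsymbol z_t=\mathbf 0$ and

$$\operatorname{Cov}(\boldsymbol z_t)-\mathbf T=\bigoplus_i\omega_i^2\big(s_i(\eta_1)-s_i(\eta_2)\big)\,\boldsymbol e\boldsymbol e^\top.$$

By Equation 4, the next $k$ steps keep the mean at zero and replace $\boldsymbol e$ by $\mathbf M_i^k\boldsymbol e$ in the $i$-th block. Distinct modes thus remain uncorrelated. The upper-left entry of that block, divided by $\omega_i^2$, reads

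$$\sigma_i^2(t+k)-s_i(\eta_2)=\big(s_i(\eta_1)-s_i(\eta_2)\big)\,(\boldsymbol e^\top\mathbf M_i^k\boldsymbol e)^2.$$

This is Equation 7 with $f_{i,k}=\boldsymbol e^\top\mathbf M_i^k\boldsymbol e$, and $|f_{i,k}|\le1$ because $\|\mathbf M\|\le1$.

To obtain Equation 6, drop the index $i$ and note that $f_k$ is the position after $k$ noiseless steps from $(x,v)=(1,0)$. The first step has $h'=a$, so $f_1=1-\eta_2a$. For $k\ge1$, Equation 2 gives $f_{k+1}-f_k=\mu(f_k-f_{k-1})-\eta_2\lambda f_k$, as required.

Lemma 3.2 now gives the risk bound for all $k$ on a single event. $\square$

## C Agreement with the Printed Formula

The proofs above do not use this appendix. It verifies that Equation 7 equals the expression in XZ's Theorem B.1 wherever the latter is defined.

Fix a mode and let $r_+\ne r_-$ be the roots of $r^2-(1+\mu-\eta_2\lambda)r+\mu$. The sequence $d_j=(r_+^j-r_-^j)/(r_+-r_-)$ obeys the recurrence in Equation 6, with $d_0=0$ and $d_1=1$. XZ's expression is

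$$p_k^2x^{(1)}+2p_kq_ky^{(1)}+q_k^2z^{(1)}+\frac{\eta_2^2\gamma}{(r_+-r_-)^2}\left[\sum_{\pm}\frac{r_\pm^2(1-r_\pm^{2k})}{1-r_\pm^2}-\frac{2\mu(1-\mu^k)}{1-\mu}\right].$$

In our notation, their coefficients are

$$p_k=d_{k+1}-\mu d_k,\qquad q_k=-\eta_2\mu d_k,\qquad\big(x^{(1)},y^{(1)},z^{(1)}\big)=\big(s(\eta_1),\,-a\,s(\eta_1),\,\tau+a^2s(\eta_1)\big).$$

Since $r_+r_-=\mu$, the last term of their expression is $\eta_2^2\gamma\sum_{j=1}^kd_j^2$. Also $p_k-aq_k=f_k$, because both sides obey the same recurrence and agree at $k=0,1$. Their expression is therefore

$$s(\eta_1)f_k^2+\tau\eta_2^2\Big(d_k^2+(1-\mu^2)\sum_{j<k}d_j^2\Big).\tag{11}$$

Now consider the noiseless run at rate $\eta_2$ from $(x,v)=(1,0)$, with subscripts denoting time. Differencing the momentum update shows that $h_j$ obeys the same recurrence, and hence so does $v_j=h_j+af_j$. We have $v_0=0$, and Equation 8 gives $v_1=a(1+f_1)=\eta_2\omega^2$. Thus $v_j=\eta_2\omega^2d_j$. Summing Equation 10 along the run gives

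$$\omega^2(1-f_k^2)=v_k^2+(1-\mu^2)\sum_{j<k}v_j^2.$$

Multiplying by $\tau/\omega^4$ shows that the second term of Equation 11 is $s(\eta_2)(1-f_k^2)$. Hence Equation 11 equals Equation 7. $\square$
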